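# Short Video Ordering with Staggered Arrivals in Peer-to-Peer CDNs: A Tight √(T/d) Limit for Small Peer Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Reordering short video playlists moves traffic from an expensive CDN to cheap peers. Gao, Li and Zhao showed that the best ordering can be found in polynomial time when all users start and finish together. We determine how much of this guarantee survives when users start at different, known times. Let every user watch $T$ videos, and let every peer serve $d\le T/5$ users per slot. We construct instances in which the linear relaxation needs no CDN traffic, while every schedule needs $\Omega(\sqrt{T/d})$ CDN fetches per user. We also prove that instances needing this many fetches are NP-hard to distinguish from instances needing none. We then give a polynomial-time rounding algorithm that matches the bound up to a constant factor when $d\le T^{1-\varepsilon}$ for fixed $\varepsilon>0$. In this range, for fixed peer and CDN prices, the best polynomial-time approximation ratio is $1+\Theta(1/\sqrt{dT})$ unless P = NP. The same bounds hold for synchronized users whose playlists have two ranked tiers.

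## 1. Introduction

A Peer-to-Peer Content Delivery Network (PCDN) serves videos from cheap devices and sends the requests they cannot absorb to a conventional CDN. On a short video platform the server chooses the playback order, so it can keep users from needing the same peer at the same moment. Gao, Li and Zhao [1] formalized this as the Optimal Video Ordering and Transmission Scheduling (OVOTS) problem. Their MMEC algorithm solves it exactly by a minimum-cost flow followed by a bipartite edge coloring.

However, the coloring step needs all time slots to be interchangeable. Every user must be present in the same $T$ slots, and all videos in a playlist must have equal rank. Real users arrive at different times, and more dynamic settings are left to future work in [1].

Existing results do not determine what is lost. Related timetable problems are NP-complete [3,4], but this does not say how the loss scales with playlist length. Rounding methods from switch scheduling [6,7] lead to $O(\sqrt T)$ extra CDN fetches per user, a bound that does not improve with the peer capacity $d$.

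In this paper, we give each user a start time and show that the worst-case loss is $\Theta(\sqrt{T/d})$ CDN fetches per user, provided that $d\le\min\{T/5,\,T^{1-\varepsilon}\}$ for fixed $\varepsilon>0$. This is the additive integrality gap of the time-indexed linear program. Unless P = NP, it is also the least additive error that a polynomial-time algorithm can guarantee.

For the lower bound (Theorem 1), we use arrivals and departures to pin videos to short time intervals. We then pack many copies of a hard timetable instance into the same playlists, using induced matchings to prevent the copies from helping one another. The instances have identical peers and equal playlist lengths.

For the upper bound (Theorem 2), we develop Forest Rounding with Edge Coloring (FREC). It lets a few videos slide between time blocks, which transfers rounding errors from users to peers. A saturated peer is shared by at least $d$ users at a time, so an error there costs much less per user.

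Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 proves the two theorems. Section 5 derives their consequences, and Section 6 concludes.

## 2. Background and Motivation

### 2.1 Playlist Ordering and Timetabling

Playlist reordering has been used to relieve peers [1] and to improve cache efficiency [2]. With start times, OVOTS becomes a timetable problem in which users are teachers and peers are classes. Even, Itai and Shamir [3] proved timetabling NP-complete with three periods and restricted availability. Asratian and Kamalian [4] studied edge colorings in which each vertex on one side sees an interval of colors.

A constant-size obstruction of this kind, padded to length $T$, forces only $O(1)$ CDN fetches per user. The difficulty is to make the loss grow with $T$ even though each user is available in a single interval.

### 2.2 Rounding over Time Blocks

The closest algorithms concern flows through a switch. Jahanjou, Rajaraman and Stalfa [5] meet the deadlines of unit flows after adding one unit of capacity to every port. Rohwedder and Schnaars [6] round a fractional assignment of edges to time blocks with error two per vertex and block. Cherniavskii et al. [7] reduce that error to one.

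In our setting, blocks of length $w$ lose $O(w)$ videos at the ends of a session and $O(T/w)$ videos through the user's own block errors. Neither term depends on $d$. To go below $\sqrt T$, most blocks of a user must have no error at all.

We use several known ideas. Releasing a constraint once few of its variables are fractional is due to Beck and Fiala [8]. Graphs made of large induced matchings go back to Ruzsa and Szemerédi [9], and were applied to channel sharing in [10,11]. Our forest trades depth against total edge length, as do the trees studied in [12].

## 3. System Model and Problem Formulation

### 3.1 Application scenario

Let $T=3$, and let each peer serve one user per slot. User $u_1$ watches in slots 1–3 and needs two videos from peer $n_1$ and one from peer $n_2$. User $u_2$ watches in slots 3–5 and needs three videos from $n_1$. To avoid the CDN, $u_1$ must play the video from $n_2$ last. The arrival of $u_2$ therefore fixes the time of a request at a peer that $u_2$ never contacts. Our construction amplifies this effect.

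### 3.2 System description

Write $[m]=\{1,\dots,m\}$ and $(s,t]=\{s+1,\dots,t\}$. There are $U$ users. User $u$ has a set $R_u$ of videos, an integer start time $s_u$, and a *window* $W_u=(s_u,s_u+|R_u|]$. A *request* is a pair $r=(u,v)$ with $v\in R_u$.

Peer $n$ stores a set of videos, serves at most $d_n$ requests per slot, and charges $c_n$ per request. The CDN node $N$ stores every video, has unlimited capacity, and charges $c_N>c_n$. Let $\Gamma=c_N-\min_n c_n$.

A schedule gives every request a slot in its user's window and a node storing its video. Each user plays one video per slot, and peer capacities must be respected. As in [1], all input is known in advance, and a video is fetched in the slot in which it is played.

### 3.3 Problem formulation

For each permitted combination of request, node and slot, introduce a variable $x_{r,n,t}\ge0$. The problem is

$$
\begin{aligned}
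\min\quad &\sum_{r,n,t}c_nx_{r,n,t}\\
\text{s.t.}\quad&\sum_{n,t}x_{r,n,t}=1 &&\text{for every request } r,\\
&\sum_{r\text{ of }u}\ \sum_n x_{r,n,t}=1&&\text{for every } u \text{ and } t\in W_u,\\
&\sum_r x_{r,n,t}\le d_n&&\text{for every peer } n \text{ and slot } t.
\end{aligned}\tag{1}
$$

Let $\mathrm{OPT}$ be the integer optimum and $\mathrm{LP}$ the fractional optimum. If all windows coincide, summing a solution of (1) over time gives a fractional flow in the network of [1]. The theorem of [1] then yields $\mathrm{OPT}=\mathrm{LP}$.

In a *$(T,d)$-instance*, every playlist has length $T$, every peer has capacity $d$ and the same price $c_P>0$, and every video is stored on exactly one peer. Fix the playback orders, and let $L_{n,t}$ count the videos of peer $n$ played in slot $t$. The *overflow* of peer $n$ is

$$\omega(n)=\sum_t\max\{L_{n,t}-d,0\}.$$

These orders need exactly $\sum_n\omega(n)$ CDN fetches. If $\mathrm{ov}(I)$ is the minimum of this sum over all orders, then $\mathrm{OPT}=c_PUT+\Gamma\,\mathrm{ov}(I)$.

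## 4. Theoretical Analysis and Proposed Algorithm

We first build the hard instances and prove the lower bound. We then describe and analyze the matching algorithm.

### 4.1 Hard Instance Construction

A *timetable instance* $G$ is a bipartite multigraph of teachers and classes, with $|G|$ vertices. Each vertex $\nu$ has a set $A_\nu$ of available periods, and each teacher $\alpha$ has degree exactly $|A_\alpha|$.

A *partial timetable* assigns to some edges $\alpha\beta$ a period in $A_\alpha\cap A_\beta$, so that edges sharing a vertex receive different periods. Let $\mathrm{def}(G)$ be the least possible number of unassigned edges.

A *fractional timetable* spreads one unit for each edge over its permitted periods, with total at most one at each vertex in each period. By the degree condition, this total is exactly one at a teacher in each of its available periods.

We start from a gap version of the hardness result in [3], obtained by a routine reduction.

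**Lemma 1.** *There is a constant $\delta>0$ with the following property. Among five-period instances that have a fractional timetable, it is NP-hard to distinguish $\mathrm{def}(G)=0$ from $\mathrm{def}(G)\ge\delta|G|$. Instances of the second kind exist.*

*Proof.* Consider CNF formulas in which each clause has three literals on distinct variables and each variable occurs in five clauses. Feige [13] gives, for some $\varepsilon_0>0$, a polynomial reduction from SAT to such formulas. It maps satisfiable inputs to satisfiable formulas. It maps all other inputs to formulas in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

**Construction.** Take such a formula with $m$ clauses. For each occurrence $o$ of a variable, create classes $\beta_o^0$ and $\beta_o^1$, available in all five periods. Order the occurrences of each variable cyclically, and let $o'$ follow $o$. Create three kinds of teachers.

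- The *setter* of $o$ has periods $\{1,2\}$ and is joined to $\beta_o^0$ and $\beta_o^1$.
- The *link* of $o$ has periods $\{2,5\}$ and is joined to $\beta_o^0$ and $\beta_{o'}^1$.
- Each clause has a teacher with periods $\{1,3,4\}$. For each occurrence $o$ in the clause, it is joined to $\beta_o^0$ if $o$ is positive and to $\beta_o^1$ otherwise.

There are $13m$ vertices. Each class meets one setter, one link and at most one clause teacher. Spread every edge uniformly over its teacher's periods. In any period a class then receives at most two contributions, each at most $1/2$, so this is a fractional timetable.

**Correctness.** Call a teacher *complete* if all its edges are assigned. A complete teacher uses each of its periods. For a complete setter, let $\mathrm{val}(o)$ be the superscript of the class it meets in period 1.

Suppose the setters involved are complete. The link of $o$ has a class free in period 2 exactly when $\mathrm{val}(o)\le\mathrm{val}(o')$. A clause teacher has a class free in period 1 exactly when one of its literals is true under $\mathrm{val}$. No conflict at a class can occur in periods 3, 4 or 5. Hence a satisfying assignment gives $\mathrm{def}(G)=0$.

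Conversely, take an optimal partial timetable. If all setters and links of a variable are complete, the cyclic inequalities force its occurrences to have one value. Give the variable this value, and set the other variables arbitrarily. A clause can be violated only if its own teacher, or a setter or link of one of its variables, is incomplete. At most $5\,\mathrm{def}(G)$ clauses are therefore violated, and $\delta=\varepsilon_0/65$ suffices. Reducing an unsatisfiable input gives an instance of the second kind. ∎

Next we overlay many copies of an instance on few vertices. A matching is *induced* if no other edge of the graph joins two of its vertices.

**Lemma 2.** *Let $G_0$ be a five-period instance. Let $F$ be a bipartite graph with $p$ vertices on each side, whose $M$ edges are partitioned into $K$ induced matchings. Then one can construct an instance $G$ with $5K$ periods such that*

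$$|G|=p|G_0|,\qquad \sum_\nu|A_\nu|\le5M|G_0|,\qquad \mathrm{def}(G)=M\,\mathrm{def}(G_0).$$

*If $G_0$ has a fractional timetable, so does $G$.*

*Proof.* For a vertex $\sigma$ of $F$, let $C(\sigma)\subseteq[K]$ index the matchings that touch it. The teachers of $G$ are the pairs $(\alpha,\sigma)$ with $\sigma$ on the left of $F$. The classes are the pairs $(\beta,\tau)$ with $\tau$ on the right. The vertex $(\nu,\sigma)$ has periods $C(\sigma)\times A_\nu$.

For every edge $\sigma\tau$ of $F$, place a copy of $G_0$ on the vertices with second coordinate $\sigma$ or $\tau$. Since $|C(\sigma)|=\deg_F(\sigma)$, the teacher degrees are correct and the first two claims hold.

If $\sigma\tau$ lies in matching $\kappa$, then $C(\sigma)\cap C(\tau)=\{\kappa\}$, because every matching is induced. This copy can therefore use only the periods $\{\kappa\}\times[5]$, with the same restrictions as $G_0$. Copies that share a vertex lie in different matchings and use disjoint periods. The copies are thus independent, which proves the remaining claims. ∎

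Finally we replace arbitrary availability sets by windows of equal length.

**Lemma 3.** *Let $G$ have periods $[B]$, and let $d,w,T$ be positive integers with $wB\le T$. One can construct a $(T,d)$-instance $I$ with start times between $-T$ and $wB$ such that*

$$U=d\Big(wd\,|G|+2\sum_\nu|A_\nu|\Big),\qquad \mathrm{ov}(I)\ge wd\cdot\mathrm{def}(G).$$

*If $\mathrm{def}(G)=0$, then $\mathrm{ov}(I)=0$. If $G$ has a fractional timetable, then $\mathrm{LP}=c_PUT$.*

*Proof.* **Construction.** Give each peer $T$ videos of its own, so that a request can be specified by naming its peer. A *guard* of a peer is a user whose $T$ videos all lie on that peer. Period $j$ corresponds to the interval $J_j=((j-1)w,jw]\subseteq(0,T]$.

There are $wd$ *layers* $i=(h,\ell)\in[w]\times[d]$. For each vertex $\nu$ and layer $i$, create a peer $P(\nu,i)$, $d-1$ guards of this peer, and a user $(\nu,i)$. These users all start at time 0. User $(\nu,i)$ has $T-|A_\nu|$ *fillers*, which are videos on $P(\nu,i)$. The remaining requests and users are as follows.

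- **Lessons.** For each edge $\alpha\beta$ and layer $i$, user $(\alpha,i)$ has one *lesson* on $P(\beta,i)$.
- **Teacher pins.** For each teacher $\alpha$ and $j\in A_\alpha$, create a peer $Q(\alpha,j)$ with $d$ guards starting at $(j-1)w$. Add $d$ *pinning users* starting at $jw-T$. The $\ell$-th pinning user has $T-w$ videos on $Q(\alpha,j)$, and one *pin* on $P(\alpha,(h,\ell))$ for each $h\in[w]$.
- **Class pins.** For each class $\beta$ and $j\in A_\beta$, create a peer $Q(\beta,j)$ with $d$ guards starting at $(j-1)w-T$ and $d$ guards starting at $jw$. Every user $(\beta,i)$ has one *pin* on $Q(\beta,j)$.

Every user has $T$ videos, and the stated value of $U$ follows by counting. There is exactly one pin for each triple $(\nu,i,j)$ with $j\in A_\nu$.

**From timetables to schedules.** In layer $i=(h,\ell)$, represent period $j$ by the slot $(j-1)w+h$. Play pin $(\nu,i,j)$ in this slot, and play each lesson in the slot representing its period. All other videos fill their users' remaining slots.

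In each slot of $(0,T]$, peer $P(\nu,i)$ serves its $d-1$ guards and at most one more video. In slots representing $A_\nu$ this is a pin or a lesson, and elsewhere it is a filler. Peer $Q(\alpha,j)$ serves its pinning users through slot $(j-1)w$ and its guards afterwards. Peer $Q(\beta,j)$ serves $d$ pins in each slot of $J_j$ and at most $d$ guards in any other slot.

So no peer overflows. Placing the lessons according to a fractional timetable gives, in the same way, a solution of (1) that does not use the CDN.

**From schedules to timetables.** Fix any playback orders. Call pin $(\nu,i,j)$ *misplaced* if it is played outside $J_j$. Let $\mu(\nu,i)$ count the misplaced pins of $\nu$ in layer $i$.

A misplaced class pin meets $d$ guards, so it adds one to the overflow of its peer $Q(\beta,j)$. A pinning user has $w$ pins and is present in all $w$ slots of $J_j$. For each of its misplaced pins it therefore plays one video of $Q(\alpha,j)$ inside $J_j$, where that video meets $d$ guards. Hence

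$$\sum_{\nu,i}\mu(\nu,i)\le\sum_{\nu}\sum_{j\in A_\nu}\omega(Q(\nu,j)).\tag{2}$$

Fix a layer $i$. Let $Z_\nu$ be the set of slots in which the correctly placed pins of $\nu$ in this layer are played. It has $|A_\nu|-\mu(\nu,i)$ elements. Each lies in some $J_j$ with $j\in A_\nu$, and no $J_j$ contains two of them.

For each teacher $\alpha$, discard the lessons that user $(\alpha,i)$ plays outside $Z_\alpha$. A filler played in $Z_\alpha$ meets a pin and $d-1$ guards, so there are at most $\omega(P(\alpha,i))$ such fillers. The other slots of $Z_\alpha$ hold lessons. Thus at most $\mu(\alpha,i)+\omega(P(\alpha,i))$ lessons are discarded.

For each class $\beta$, consider the lessons on $P(\beta,i)$. Spare one in each slot of $Z_\beta$ that has any, and discard the rest. When user $(\beta,i)$ plays a filler, every lesson in that slot adds one to the overflow. When it plays a pin, all but at most one do. Only $\mu(\beta,i)$ of its pin slots lie outside $Z_\beta$. Thus at most $\mu(\beta,i)+\omega(P(\beta,i))$ lessons are discarded.

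A lesson $\alpha\beta$ that survives both steps is played in $Z_\alpha\cap Z_\beta$, and hence in some $J_j$ with $j\in A_\alpha\cap A_\beta$. Assign it period $j$. No vertex receives a period twice, so this is a partial timetable, and

$$\mathrm{def}(G)\le\sum_\nu\big(\mu(\nu,i)+\omega(P(\nu,i))\big).$$

Summing over the $wd$ layers and applying (2) completes the proof. ∎

### 4.2 Lower Bound Analysis

**Theorem 1.** *There is an absolute constant $\gamma>0$ with the following property. Fix positive integers with $5d\le E\le T$, and consider $(T,d)$-instances whose start times differ by at most $T+E$.*

1. *Some such instance has $\mathrm{LP}=c_PUT$ and $\mathrm{OPT}\ge\mathrm{LP}+\gamma\,\Gamma U\sqrt{E/d}$.*
2. *It is NP-hard to distinguish $\mathrm{ov}(I)=0$ from $\mathrm{ov}(I)\ge\gamma U\sqrt{E/d}$.*

*In particular, $E=T$ gives a loss of $\gamma\sqrt{T/d}$ CDN fetches per user.*

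*Proof.* Take $G_0$ from Lemma 1, and apply Lemmas 2 and 3. The resulting instance has $\mathrm{LP}=c_PUT$, and it has no overflow if $\mathrm{def}(G_0)=0$. If instead $\mathrm{def}(G_0)\ge\delta|G_0|$, then

$$U\le d\,|G_0|\,(wdp+10M),\qquad\frac{\mathrm{ov}(I)}U\ge\frac{\delta wM}{wdp+10M}.\tag{3}$$

Choose $w=\lfloor\sqrt{E/(5d)}\rfloor\ge1$ and $K=wd$. Then $5Kw\le E$, so Lemma 3 applies and the start times are as required.

Let both sides of $F$ be $\{0,1\}^K$. Matching $\kappa$ joins each left vertex $\sigma$ with $\sigma_\kappa=0$ to the right vertex obtained by changing that coordinate to 1. If both ends of an edge are touched by matching $\kappa$, they differ in coordinate $\kappa$, so the edge belongs to that matching. The matchings are therefore induced.

Here $p=2^K$ and $M=K2^{K-1}$, so (3) gives

$$\frac{\mathrm{ov}(I)}U\ge\frac{\delta w}{12}\ge\frac{\delta}{54}\sqrt{E/d}.$$

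For fixed $T$ and $d$, the construction takes time polynomial in $|G_0|$. Both claims follow from Lemma 1 with $\gamma=\delta/54$. ∎

### 4.3 Algorithm Description

FREC allows arbitrary start times, playlist lengths, caches and peer prices. Let $T$ be the average playlist length, and suppose that every peer has capacity at least $d$. For an integer $k\ge1$, put

$$a=\lceil d^{1/k}\rceil,\qquad H=16k,\qquad w=\max\Big\{kaH,\ \big\lceil\sqrt{7kT/d}\,\big\rceil\Big\}.$$

**The forest.** *Block* $b\in\mathbb Z$ is the interval $(bw,(b+1)w]$. Define a forest $\mathcal F$ on the blocks. Multiples of $a^k$ are roots. For any other $b$, let $j\in[k]$ be least with $a^j\nmid b$, and join $b$ to its parent $a^j\lfloor b/a^j\rfloor$ by an edge of *level* $j$. The forest has three properties.

- **(F1)** Levels strictly increase toward a root, so a path to a root has at most $k$ edges.
- **(F2)** A block has at most $a-1$ children per level, so its degree is at most $ka$.
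- **(F3)** All level-$j$ edges passing over a given boundary between consecutive blocks have the same parent. At most $k(a-1)$ edges therefore pass over that boundary.

Let $\mathcal F_u$ be the subforest induced by the blocks contained in $W_u$.

**Options and loads.** A request of user $u$ has options $(n,\lambda)$, where node $n$ stores its video and the *location* $\lambda$ is a block or an edge of $\mathcal F_u$. Such an option costs $c_n$. The request also has an option $\bot$, which costs $c_N$ and has no location. Moving mass to $\bot$ is called *eviction*, and costs at most $\Gamma$ per unit.

Each option has a variable $z\in[0,1]$, and the variables of a request sum to one. A variable is *fractional* if it lies strictly between 0 and 1. Mass located at a block counts fully toward the loads of its user and its node in that block. Mass located at an edge initially counts one half at each end. Let $z(u,e)$ be the total mass of user $u$ at edge $e$.

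**Phase 1: Spreading.** Solve the relaxation (1). Evict the mass in slots of $W_u$ that lie outside the blocks of $\mathcal F_u$. Sum the remaining mass within each block to obtain values $y_{r,n,b}$.

For each block $b$ of $\mathcal F_u$ and each edge $e$ of $\mathcal F$ at $b$, take the amount $(H/w)\,y_{r,n,b}$ from option $(n,b)$. Move it to $(n,e)$ if $e\in\mathcal F_u$, and evict it otherwise. This is possible by (F2), since $w\ge kaH$. Let $w_{u,b}$ be the resulting load of $u$ in block $b$.

**Phase 2: Rounding the options.** Every pair $(u,e)$ with $e$ an edge of $\mathcal F_u$ starts *closed*. Let $S(u,e)$ consist of the child end of $e$ and its descendants in $\mathcal F_u$. Let $D(u,e)$ consist of the variables of $u$ located at a block of $S(u,e)$, or at the edge from such a block to its parent. In particular, it includes the variables of $u$ at $e$.

Whenever $D(u,e)$ contains at most $8k$ fractional variables, *open* the pair permanently. To do so, mark $H$ requests of $u$ that have a variable equal to one at $e$, and introduce a real *tilt* $\varphi_{u,e}$, initially zero. From then on, each marked request counts $\frac12+\varphi_{u,e}/H$ at the child end of $e$ and $\frac12-\varphi_{u,e}/H$ at the parent end. Variables that reach 0 or 1 are never changed in this phase, so all loads are affine in the fractional variables and the tilts.

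After opening all eligible pairs, seek a nonzero direction in these unknowns that preserves:

1. the sum of each request's variables;
2. every user load $w_{u,b}$;
3. $z(u,e)$ for every closed pair;
4. every *tight* peer load, meaning one equal to $d_nw$.

Choose its sign so that the cost does not increase. Move until a fractional variable becomes integral or another peer load becomes tight. Repeat until no such direction exists.

**Phase 3: Choosing blocks.** Evict every request that still has a fractional variable. Each remaining request $r$ located at an edge has a share $\theta_r$ at the child end and $1-\theta_r$ at the parent end. Group these requests by $(u,e)$.

Consider all vectors $\theta$ with entries in $[0,1]$ that preserve each group's sum and keep every peer load at most $d_nw$. Take a vertex of this polytope, and evict the requests whose $\theta_r$ is fractional.

**Phase 4: Ordering.** In each block, divide the requests assigned to peer $n$ among at most $d_n$ virtual nodes, with at most $w$ requests each. As in [1], color the edges of the bipartite multigraph of users and virtual nodes with the $w$ slots of the block. Serve all other requests from the CDN in their users' unused slots.

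### 4.4 Cost and Complexity Analysis

**Theorem 2.** *Suppose the average playlist length is $T$ and every peer has capacity at least $d\ge1$. For every integer $k\ge1$, FREC returns a feasible schedule of cost at most*

$$\mathrm{LP}+\Gamma U\Big(11\sqrt{kT/d}+70k^2\lceil d^{1/k}\rceil\Big).$$

*It is deterministic and runs in time polynomial in the input size and $k$.*

*Proof.* Put $\Pi=UT/(dw)$. As long as all shares lie in $[0,1]$, the peer loads are nonnegative and sum to at most $UT$. At most $\Pi$ of them can then be tight.

**(1) Phase 1 respects capacities.** Before spreading, each user has mass $w$ in each of its blocks. Afterwards $z(u,e)=2H$ for every $e\in\mathcal F_u$, and

$$w_{u,b}=w-H\deg_{\mathcal F}(b)+H\deg_{\mathcal F_u}(b)$$

is an integer no larger than $w$.

For a peer $n$, let $Y_{n,b}=\sum_r y_{r,n,b}\le d_nw$. Its new load in block $b$ is at most

$$\Big(1-\frac Hw\deg_{\mathcal F}(b)\Big)Y_{n,b}+\frac Hw\sum_{b'\sim b}\frac{Y_{n,b}+Y_{n,b'}}2\le d_nw,$$

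where $b'$ ranges over the neighbors of $b$ in $\mathcal F$.

At most $2w$ slots of a window lie outside its blocks. By (F3), at most $2ka$ edges have exactly one end in $\mathcal F_u$. Phase 1 therefore evicts at most $2w+32k^2a$ units per user.

**(2) Phase 2 is well defined.** When $(u,e)$ opens, $z(u,e)=32k$ and fractional variables contribute at most $8k$ to this sum. So there are at least $H$ requests to mark.

Sum the loads of $u$ over $S(u,e)$. Every variable of $D(u,e)$ not located at $e$ counts fully, whatever the tilts are. This gives

$$\sum_{z\in D(u,e)}z-\tfrac12z(u,e)+\varphi_{u,e}=\sum_{b\in S(u,e)}w_{u,b}.\tag{4}$$

After the opening, at most $8k$ variables of $D(u,e)$ can change, each by at most one. Their coefficients in (4) are $1$ or $\frac12$. Hence $|\varphi_{u,e}|\le8k=H/2$ at all times, and all shares stay in $[0,1]$.

Equation (4) also shows that a permitted direction that changes no variable $z$ changes no tilt. Every move therefore changes some $z$ and has finite length. Each move makes a variable integral or a peer load tight, and both changes are permanent. The phase thus ends after polynomially many moves.

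**(3) Few variables remain fractional.** At the end of Phase 2, let there be $f$ fractional variables, $m_o$ open pairs and $m_c$ closed pairs. Let $\rho$ be the total number of roots of the forests $\mathcal F_u$.

A root of $\mathcal F_u$ is either a multiple of $a^k\ge d$, or a block whose parent edge passes over the left end of $\mathcal F_u$. By (F3),

$$\rho\le\sum_u\Big(\frac{|R_u|}{dw}+1+k(a-1)\Big)\le\Pi+kaU.$$

By (F1), each variable lies in at most $k$ sets $D(u,e)$. Each closed pair has more than $8k$ fractional variables in its set, so $m_c\le f/8$.

The direction has $f+m_o$ unknowns. A request with one fractional variable has at least two, so the first family of conditions contains at most $f/2$ nontrivial equations. The second contains $m_o+m_c+\rho$, because every block of $\mathcal F_u$ is a root or the child end of one edge. The third and fourth contain $m_c$ and at most $\Pi$ equations. Since no nonzero direction exists,

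$$f+m_o\le\frac f2+(m_o+m_c+\rho)+m_c+\Pi.$$

The term $m_o$ cancels, since each tilt pays for one user constraint. We obtain

$$f\le4(\rho+\Pi)\le8\Pi+4kaU.\tag{5}$$

**(4) Phase 3 evicts few requests.** Its first step evicts at most $f/2$ requests and raises no load. The current shares therefore lie in the polytope of Phase 3.

Suppose $D(u,e)$ had no fractional variable. Then the left side of (4) is an integer plus the sum of the shares $\theta_r$ in group $(u,e)$, so this group has an integer sum. By (F1), at most $kf$ groups have a noninteger sum.

At the chosen vertex, let $g$ shares be fractional. Let $g_1\le kf$ count the groups with a noninteger sum. Let $g_2$ count the other groups that contain a fractional share. A vertex is determined by its tight constraints, so $g\le g_1+g_2+\Pi$. Groups of the two kinds contain at least one and at least two fractional shares, respectively, so $g\ge g_1+2g_2$. Together these inequalities give

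$$g\le g_1+2\Pi\le kf+2\Pi.$$

By (5), Phase 3 evicts at most

$$\tfrac32kf+2\Pi\le14k\Pi+6k^2aU$$

requests.

**(5) Feasibility and cost.** User loads depend on $\theta$ only through the group sums. After Phase 3, every request not at $\bot$ has one node and one block. In each block, a user has at most $w$ requests and peer $n$ has at most $d_nw$.

Kőnig's theorem states that a bipartite multigraph of maximum degree at most $w$ has a proper edge coloring with $w$ colors. Phase 4 therefore succeeds. Since $|W_u|=|R_u|$, the remaining requests exactly fill the unused slots.

Only evictions increase the cost. The evicted mass per user is at most

$$2w+38k^2a+\frac{14kT}{dw}\le4\sqrt{7kT/d}+70k^2a,$$

where we used $\sqrt{7kT/d}\le w\le\sqrt{7kT/d}+16k^2a$. The cost bound follows because $4\sqrt7<11$.

**(6) Running time.** Only blocks inside some window, and the forest edges at those blocks, need to be generated. Each direction in Phase 2 solves a polynomial-size linear system whose coefficients are bounded multiples of $1/(2H)$. Each move multiplies a common denominator of the current point by an integer of polynomial bit length, so all numbers keep polynomial size. The other phases consist of linear programming and bipartite edge coloring. ∎

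## 5. Performance Evaluation

We evaluate the bounds analytically. They concern the worst case, and our hard instances place many videos of a user on one peer. The constants are not optimized and give no useful numerical prediction for playlists as short as those simulated in [1].

### 5.1 Impact of Playlist Length and Peer Capacity

**Corollary 1.** *Fix $\varepsilon>0$, and let $1\le d\le\min\{T/5,\,T^{1-\varepsilon}\}$. Over $(T,d)$-instances,*

$$\sup_I\frac{\mathrm{OPT}-\mathrm{LP}}{\Gamma U}=\Theta_\varepsilon\big(\sqrt{T/d}\big).$$

*Unless P = NP, the best polynomial-time approximation ratio on these instances is*

$$1+\Theta_\varepsilon\Big(\frac{c_N/c_P-1}{\sqrt{dT}}\Big).$$

*Proof.* Use Theorem 1 with $E=T$ and Theorem 2 with $k=\lceil2/\varepsilon\rceil$. Then $d^{1/k}\le T^{\varepsilon/2}\le\sqrt{T/d}$, which gives the first claim. For the second, every schedule costs at least $c_PUT$, and the optimum equals this value when $\mathrm{ov}(I)=0$. ∎

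For arbitrary $d$, the choice $k=\lceil\log_2 2d\rceil$ bounds the loss per user by $O\big(\sqrt{T\log(2d)/d}+\log^2(2d)\big)$. Theorem 1 with $E=T$ is therefore tight up to logarithmic factors for all $d\le T/5$.

### 5.2 Impact of the Number of Users

The instances of Theorem 1 have exponentially many users in $\sqrt{dT}$. For fixed $d$, almost the same gap occurs with only $O(T)$ users.

**Corollary 2.** *Fix $d$. For infinitely many $T$, there is a $(T,d)$-instance with $O(T)$ users for which $\mathrm{LP}=c_PUT$ and $\mathrm{ov}(I)\ge UT^{1/2-o(1)}$.*

*Proof.* Alon, Moitra and Sudakov [11] construct, for arbitrarily large $p$, graphs with $p$ vertices and $(1-o(1))\binom p2$ edges that decompose into $K\le p^{1+o(1)}$ induced matchings. Let $F$ be the bipartite double cover of such a graph. The matchings lift to induced matchings of $F$. For large $p$ we have $p^2/2\le M\le p^2$, and hence $K\ge p/2$.

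Fix one instance $G_0$ of the second kind in Lemma 1. Apply Lemmas 2 and 3 with $w=p$ and $T=5Kp$, so that $p^2\le T\le p^{2+o(1)}$. By (3), $U=O(p^2)$ and $\mathrm{ov}(I)/U=\Omega(p)$. ∎

### 5.3 Impact of Ranked Recommendations

Now let all users have the window $(0,T]$, as in [1]. Suppose each playlist is divided into at most $q$ tiers of arbitrary sizes. Tiers must be played in order, and videos may be permuted only within a tier. Each tier then acts as a separate user in (1). For $q=1$, MMEC is exact.

**Corollary 3.** *Fix $\varepsilon>0$. Let $q\ge2$ and $1\le d\le\min\{T/(5q),\,(T/q)^{1-\varepsilon}\}$. For synchronized $(T,d)$-instances with at most $q$ tiers, the worst-case integrality gap is $\Theta_\varepsilon(\sqrt{qT/d})$ CDN fetches per user. Unless P = NP, so is the best additive guarantee in polynomial time.*

*Proof.* There are at most $qU$ tiers, of total length $UT$. Theorem 2 applied to the tiers bounds the loss per original user by $11\sqrt{kqT/d}+70qk^2\lceil d^{1/k}\rceil$. Taking $k=\lceil2/\varepsilon\rceil$ gives the upper bound.

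For the lower bound, divide the horizon into $h=\lfloor q/2\rfloor$ segments, each of length at least $E=\lfloor T/h\rfloor\ge5d$. For a segment of length $T'$, take the instance of Theorem 1 with parameters $T'$, $E$ and $d$. Use the same $G_0$ in every segment, so that all these instances have the same number $U$ of users.

Cut each window down to $(0,T']$. For every slot lost by a guard or pinning user, delete one of its videos on its peer $Q$. The overflow count in Lemma 3 uses only slots of $(0,T']$, and the schedules constructed there restrict to these slots. The lemma's conclusions therefore still hold.

Each window is now a possibly empty prefix or suffix of the segment. Make it one tier, and fill the rest of the segment with a second tier stored on a peer private to that user. Concatenate the segments, using fresh peers in each. Every playlist has at most $q$ tiers, and overflows add across segments. Both parts of Theorem 1 carry over, with loss per user at least

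$$h\gamma\sqrt{E/d}\ge\gamma\sqrt{qT/(6d)},$$

since $E\ge T/(2h)$ and $h\ge q/3$. ∎

## 6. Conclusion

The exact optimality of MMEC depends on interchangeable time slots. For $d\le T/5$, staggered arrivals create an integrality gap of $\Omega(\sqrt{T/d})$ CDN fetches per user, and an additive error of this order is NP-hard to avoid. FREC matches the bound up to a constant factor when $d\le T^{1-\varepsilon}$. Two ranked tiers have the same effect on synchronized users when also $d\le T/10$.

Two questions remain open. Our bounds differ by logarithmic factors when $d$ is close to $T$. We also do not know the worst-case loss when each user requests only a few videos from any one peer.

## References

[1] Z. Gao, C. Li, Y. Zhao. Optimal short video ordering and transmission scheduling for reducing video delivery cost in peer-to-peer CDNs. arXiv:2603.03938, 2026.

[2] M. Masood, S. Kannan, O. Chabra, D. Vasisht, I. Gupta. SILC: Lookahead caching for short-form video delivery systems. arXiv:2605.05188, 2026.

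[3] S. Even, A. Itai, A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing* 5, 1976.

[4] A. S. Asratian, R. R. Kamalian. Interval colorings of edges of a multigraph. 1987. English version: arXiv:1401.8079.

[5] H. Jahanjou, R. Rajaraman, D. Stalfa. Scheduling flows on a switch to optimize response times. arXiv:2005.09724, 2020.

[6] L. Rohwedder, L. Schnaars. 3.415-approximation for coflow scheduling via iterated rounding. arXiv:2502.21197, 2025.

[7] M. Cherniavskii, A. Fedorovich, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov, A. Shekhovtsov. Improved approximations for coflow scheduling via iterated rounding and stable matchings. arXiv:2610.16068, 2026.

[8] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1981.

[9] I. Z. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai* 18, 1978.

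[10] Y. Birk, N. Linial, R. Meshulam. On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels. *IEEE Transactions on Information Theory* 39, 1993.

[11] N. Alon, A. Moitra, B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *Journal of the European Mathematical Society* 15, 2013.

[12] Y. Dinitz, M. Elkin, S. Solomon. Shallow-low-light trees, and tight lower bounds for Euclidean spanners. *Proc. IEEE FOCS*, 2008.

[13] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM* 45, 1998.
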